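# The Value of Unlabeled Data for Selecting Dependent Weak Labelers: Tight Bounds for Majority Votes and Signed Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels unlabeled data can save when selecting a committee of at most $k$ out of $n$ arbitrarily dependent binary labelers. We compare learners separately on each distribution of the votes, by their worst-case excess error over all labelings, with a constant factor of slack in the error. For majority votes, the largest saving is a factor $\Theta(k\log(en/k))$. For any fixed accuracy and large $k$, there are labelers for which a constant number of labels suffices with unlabeled data, while $\Omega(k\log(en/k))$ labels are needed without it. The lower bound holds even if the exact error rates and all joint statistics of any fixed order are given. For votes with real weights of either sign, the largest saving is only $\Theta(\log(en/k))$. With that many times more labels, one supervised rule matches every semi-supervised method on every distribution of the votes. The results concern sample size, not running time.

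## 1 INTRODUCTION

Weak supervision replaces hand-labeled training sets with the votes of cheap and imperfect classifiers, called *labelers* (Ratner et al., 2016). If their errors are independent, a good way to combine them can be learned from unlabeled data alone (Dawid and Skene, 1979). Labelers built from related tasks are rarely independent, and some true labels are then unavoidable.

For this setting, Mazzetto et al. (2021a) proposed to use a few labels and many unlabeled examples to choose a subset of the labelers with an accurate majority vote. They use the unlabeled data to estimate either the pairwise disagreements or the whole distribution of the votes. Their proposal raises a basic question. With no assumption on the dependence, how many labels can the unlabeled data replace? Without it, selecting $k$ of $n$ labelers to a fixed accuracy costs $O(k\log(en/k))$ labels. To our knowledge, the size of the possible saving was known only for the selection of a single labeler, where it is a factor $\log n$ (Golovnev et al., 2019).

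Consider, for example, classifying documents with thousands of keyword rules, each of which fires rarely. A small labeled sample says almost nothing about any one rule. Unlabeled documents show which rules fire together. Suppose also that the documents vary in length over many orders of magnitude. Then every majority vote behaves roughly like a pair of length thresholds, one for each topic, and a few labels can choose among these. The picture changes if a rule may receive a negative weight. Rules of the same topic can then cancel, and the number of different behaviors becomes exponential. We show that this contrast reflects a general difference between the two kinds of vote.

**Contributions.** Write $\Lambda=\ln(en/k)$. Savings are measured in worst-case excess error for each distribution of the votes, with a constant factor of slack (Section 3).

1. For majority votes of at most $k$ labelers, the largest saving is a factor $\Theta(k\Lambda)$. On suitable labelers and at fixed accuracy, all but a constant number of labels can be replaced by $O(k\Lambda)$ unlabeled examples (Section 4.1).

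2. For large $k$, pairwise disagreements alone can give this saving. There are also labelers for which the full distribution gives it while all statistics of a fixed order are useless. So the two kinds of information studied by Mazzetto et al. can differ by a factor linear in $n$ (Section 4.1).

3. For votes with at most $k$ real weights of either sign, the saving is at most $\Lambda$ on every distribution. The main tool is a structural result: unless some committee has full effective rank, one small core of labelers linearly predicts every other labeler outside a small set (Section 4.2).

4. The factor $\Lambda$ is attained, up to a constant, for all $k$ and $n$ (Section 4.3).

## 2 RELATED WORK

Several methods aggregate dependent labelers by optimizing against the worst labeling consistent with their error rates (Balsubramani and Freund, 2015; Mazzetto et al., 2021a,b). They give error guarantees for particular procedures. They do not bound the advantage over the best procedure that uses no unlabeled data.

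Ben-David et al. (2008) proposed comparing supervised and semi-supervised learners one marginal distribution at a time, and conjectured that the gap is a constant factor. In the realizable case, Darnstädt et al. (2013) bounded the gap by $O(\log|\mathcal H|)$ for a finite class $\mathcal H$, and showed that it grows with $n$ for coordinate projections. Golovnev et al. (2019) proved that it is $\Theta(\log n)$ for projections and that there is no gap for the class of all functions. Projections are committees of size one, so their work is the closest to ours. Proposition 1 is an agnostic version of the bound of Darnstädt et al., and Proposition 4 uses the distribution of Golovnev et al. as a building block.

Göpfert et al. (2019) study when unlabeled data changes the rate of convergence for a fixed class. We study the dependence on $n$ and $k$. Dughmi and Pour (2026) show, in the realizable case, that consistent proper learners match all guarantees certifiable from unlabeled data after a quadratic increase in sample size.

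We borrow several tools. Learning from a cover goes back to Benedek and Itai (1991), and Balcan and Blum (2010) build covers from unlabeled data. Section 4.1 uses the threshold argument of Bollobás and Thomason (1987) and a near-orthogonality argument from statistical query bounds (Feldman et al., 2017). Section 4.2 uses principal partitions (Fujishige, 2009), penalized model selection (Barron et al., 1999), and radial isotropy, which was brought to the study of halfspaces by Forster (2002).

## 3 PRELIMINARIES

**Problem definition:** An example consists of a vector of votes $x\in\{\pm1\}^n$ and a label $y\in\{\pm1\}$. Their joint distribution $P$ is arbitrary. The distribution $Q$ of $x$ is the *vote distribution*. The error of a classifier is $\operatorname{err}(h)=P(h(x)\ne y)$. For $1\le k\le n$, we consider the *majority votes* and the *signed votes*

$$\mathcal M_k=\Big\{\operatorname{sgn}\sum_{i\in S}x_i:\ |S|\le k,\ |S|\text{ odd}\Big\},\qquad \mathcal W_k=\big\{\operatorname{sgn}(w\cdot x):\ w\in\mathbb R^n,\ \|w\|_0\le k\big\},$$

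where $\operatorname{sgn}0=-1$ and $\|w\|_0$ counts the nonzero weights. Mazzetto et al. (2021a) search the class $\mathcal M_n$.

A learner $A$ maps $m$ independent labeled examples to a classifier. It may be randomized, and its output may be any function. For a benchmark class $\mathcal H$, let

$$R(A,Q,m)=\sup_{P\text{ with marginal }Q}\Big[\mathbb E\operatorname{err}(A)-\min_{h\in\mathcal H}\operatorname{err}(h)\Big],\qquad R^*(Q,m)=\inf_A R(A,Q,m).$$

The infimum is taken after $Q$ is fixed. Hence no semi-supervised method beats $R^*(Q,m)$, however much unlabeled data it has.

**The value of unlabeled data:** For a slack $C\ge1$, let $G_C(\mathcal H)$ be the infimum of the numbers $L\ge1$ for which a single learner $A$ satisfies

$$R(A,Q,\lceil Lm\rceil)\le C\,R^*(Q,m)\qquad\text{for all }Q\text{ and all }m\ge1.$$

This is the largest factor in labels that unlabeled data can save. Our main result determines it for both classes.

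**Theorem 1.** *There is a universal constant $C_0$ such that for every $C\ge C_0$ there is $c>0$ for which, for all $1\le k\le n$,*

$$c\,k\Lambda\le G_C(\mathcal M_k)\le k\Lambda,\qquad c\,\Lambda\le G_C(\mathcal W_k)\le\Lambda .$$

*The first lower bound also holds for every class that contains $\mathcal M_k$ and consists of monotone functions of at most $k$ votes, such as the votes with nonnegative weights.*

*Proof.* In the appendix. □

Since $\ln|\mathcal M_k|\le k\Lambda$, the first upper bound follows from a general fact.

**Proposition 1.** *For a universal constant $C_0$, every finite class satisfies $G_{C_0}(\mathcal H)\le\max\{1,\ln|\mathcal H|\}$.*

*Proof.* In the appendix. □

The next section develops the other three bounds.

## 4 METHODS

### 4.1 Majority Votes

We use a standard semi-supervised rule.

**Algorithm 1** (parameter $\delta$). Choose a maximal set of votes in $\mathcal M_k$ that pairwise disagree on more than an $8\delta$ fraction of the unlabeled sample. Return the one with the fewest errors on the labeled sample.

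**Theorem 2.** *Fix $\varepsilon\in(0,1/4)$ and an integer $r\ge1$. There are $c=c(\varepsilon)>0$ and $k_0=k_0(\varepsilon,r)$ such that, for all $k_0\le k\le n$, there is a finite family $\mathcal P$ of joint distributions with the following properties.*

*(a) Under every $P\in\mathcal P$, the label is uniform and any $r$ votes are jointly independent of it. The law of these votes is the same for all $P\in\mathcal P$.*

*(b) Under every $P\in\mathcal P$, some vote in $\mathcal M_k$ has error at most $\varepsilon$.*

*(c) Let $Q$ be the vote distribution of a member of $\mathcal P$. With $O(\varepsilon^{-2}\log(1/\varepsilon))$ labels and $O(\varepsilon^{-2}(k\Lambda+\log(1/\varepsilon)))$ unlabeled examples, Algorithm 1 with $\delta=\varepsilon/11$ has expected excess error at most $\varepsilon$ under every joint distribution with marginal $Q$.*

*(d) Every learner with at most $c\,k\Lambda$ labels and no unlabeled data has expected error at least $1/2-\varepsilon$ under some $P\in\mathcal P$.*

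*Proof.* In the appendix. □

The learner in (d) may be designed for $\mathcal P$. By (a), it then knows the exact error rates and all statistics of order $r$, even those conditional on the label.

The labelers can also be made accurate. Fix $\eta\in(0,1/2]$, and with probability $1-2\eta$ replace the example by one in which every labeler votes for the uniform label. Each labeler now has error exactly $\eta$, and the statistics of order $r$ remain common to the family. Parts (b) and (c) persist, because all majority votes agree on the new examples. A learner can simulate these examples, so the bound in (d) becomes $(1-2\varepsilon)\eta$. Thus $c\,k\Lambda$ labels barely improve on a single labeler.

Pairwise disagreements are useless in Theorem 2 when $r\ge2$. On other labelers they give the whole saving.

**Proposition 2.** *For every $\varepsilon\in(0,1/4)$ and all $k_0(\varepsilon)\le k\le n$, there is a family satisfying (b), (c) and (d) within which the pairwise disagreement probabilities determine the vote distribution.*

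*Proof.* In the appendix. □

### 4.2 Signed Votes

The difficulty of competing with signed votes is governed by linear dependencies among the labelers. Fix $Q$ and a nonempty $S\subseteq[n]$. We build subspaces $\{0\}=V_0\subsetneq V_1\subsetneq\cdots$ of $\mathbb R^S$. Given $V_{j-1}$, choose $V_j$ to maximize the density $p_j/d_j$, where

$$p_j=Q(x_S\in V_j\setminus V_{j-1}),\qquad d_j=\dim V_j-\dim V_{j-1}.$$

Among the maximizers, take one of least dimension. Stop when all the mass is covered. The event $x_S\in V_j\setminus V_{j-1}$ is the $j$th *layer*. Define

$$\rho_S(m)=\sum_j\min\Big\{p_j,\sqrt{p_jd_j/m}\Big\},\qquad \rho(m)=\max_{1\le|S|\le k}\rho_S(m).$$

**Algorithm 2.** Given $M$ labeled examples, return the vote $\operatorname{sgn}(w\cdot x)$ that minimizes the empirical error plus $2\Lambda\|w\|_0/M$, subject to $\|w\|_0\le k$.

**Theorem 3.** *Let $\mathcal H=\mathcal W_k$ and let $A$ be Algorithm 2. There is a universal constant $C$ such that, for all $Q$, all $m\ge1$ and all $M\ge\Lambda m$,*

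$$R^*(Q,m)\ge\rho(m)/12\qquad\text{and}\qquad R(A,Q,M)\le C\rho(m).$$

*Proof.* In the appendix. □

The quantity $\rho(m)$ describes one committee at a time, and it can be as small as $1/\sqrt m$. A union bound over committees would cost $\sqrt{k\Lambda/M}$, which loses a factor $k$ in labels. The next proposition avoids this loss.

For a set $E$ of vote vectors, let $\operatorname{rk}_S(E)$ be the rank of $\{x_S:x\in E\}$. For $\lambda>0$, put

$$\psi_S(\lambda)=\min_E\big[\lambda\operatorname{rk}_S(E)+Q(E^c)\big],\qquad \Psi(\lambda)=\max_{|S|\le k}\psi_S(\lambda).$$

The ratio $\psi_S(\lambda)/\lambda$ is an effective rank, in which discarding mass $\lambda$ costs as much as one dimension.

**Proposition 3.** *Suppose that $\Psi=\Psi(\lambda)<k\lambda$. Then there are a set $S_0$ with $1\le|S_0|\le k$, an event $E_0$ with $Q(E_0^c)\le2\Psi$, and linear functions $a_1,\dots,a_n$ of $x_{S_0}$ such that every set $N_i=\{x\in E_0:x_i\ne a_i(x_{S_0})\}$ has mass at most $2\Psi/k$.*

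*Proof.* In the appendix. □

So every signed vote agrees with a vote of the one committee $S_0$ outside a set of mass $4\Psi$. Algorithm 2 does not need to find $S_0$.

### 4.3 The Logarithmic Factor

Some saving is possible whichever kind of committee rule is the benchmark.

**Proposition 4.** *For every $C\ge1$ there is $c>0$ such that, for all $1\le k\le n$, we have $G_C(\mathcal H)\ge c\Lambda$ for every class $\mathcal H\supseteq\mathcal M_k$ of functions of at most $k$ votes.*

*Proof.* In the appendix. □

## 5 CONCLUSION

For arbitrarily dependent labelers, unlabeled data can remove essentially the whole label cost of choosing a majority vote to a fixed accuracy. Against signed votes, and in the worst case over labelings, it saves at most a logarithmic factor. Both statements are tight.

The constants in Theorem 2 deteriorate quickly as $\varepsilon$ decreases. Both algorithms search over all committees, and we do not claim that the linear programs of Mazzetto et al. attain the saving. We also leave open the value of unlabeled data for weights in $\{-1,0,1\}$.

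# Supplementary Materials: Appendix

## 6 AUXILIARY RESULTS

Except in the notation $G_C$, where it is the slack, $C$ denotes a universal constant that may change between occurrences. We write $\ell_h=\mathbf 1\{h(x)\ne y\}$, and $\hat P,\hat Q$ for empirical distributions. We use the following known facts.

**(F1)** The empirically best of $K$ fixed classifiers on $m$ labels has expected error within $\sqrt{2\ln(2K)/m}$ of the best of them. This follows from Hoeffding's lemma.

**(F2)** For a class of VC dimension $d\ge1$ and $N$ examples, $\sup_h|(P-\hat P)\ell_h|\le C\sqrt{(d+t)/N}$ with probability at least $1-e^{-t}$ (Boucheron et al., 2005).

**(F3)** A polynomial $f$ of degree at most $r$ in independent bits with means in $[1/4,3/4]$ satisfies $\|f\|_2\le C^r\|f\|_1$ (O'Donnell, 2014, Chapter 10).

**(F4)** Suppose that a finitely supported random vector $v\in\mathbb R^d\setminus\{0\}$ lies in each subspace of dimension $0<d'<d$ with probability less than $d'/d$. Then, for some invertible $A$, the unit vector $z=Av/\|Av\|$ satisfies $\mathbb E zz^\top=I/d$ (Barthe, 1998; Dümbgen and Tyler, 2005).

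**(F5)** Let $z_i$ be unit vectors and $c_i>0$ with $\sum_ic_iz_iz_i^\top=I$, and let $\xi$ be a standard Gaussian vector. Then $\mathbb E\prod_iF_i(\xi\cdot z_i)^{c_i}\le\prod_i(\mathbb EF_i(\xi\cdot z_i))^{c_i}$ for all measurable $F_i\ge0$. This is the geometric Brascamp–Lieb inequality (Ball, 1989).

**Lemma 1.** *Let $Q(B)\le\beta$, and suppose that a class has VC dimension at most $d$ on $B$, where $d\ge1$. For $M$ examples, let $Y=\sup_h|(P-\hat P)(\mathbf 1_B\ell_h)|$. Then $\mathbb EY\le C\min\{\beta,\sqrt{\beta d/M}\}$. With probability at least $1-e^{-t}$,*

$$Y\le C\big(\sqrt{\beta(d+t)/M}+(d+t)/M\big).$$

*Proof.* If $N$ examples fall in $B$, then

$$Y\le|Q(B)-N/M|+(N/M)\sup_h|P(\ell_h\mid B)-\hat P(\ell_h\mid B)|.$$

Apply (F2) conditionally on $N$. The bounds $\operatorname{Var}N\le M\beta$ and $\mathbb E\sqrt N\le\sqrt{M\beta}$ give $\mathbb EY\le C\sqrt{\beta d/M}$. Bernstein's inequality for $N$ gives the tail bound. Finally, $Y\le Q(B)+\hat Q(B)$ gives $\mathbb EY\le2\beta$. □

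**Lemma 2.** *Let $E_1,E_2,\dots$ be disjoint sets of vote vectors with masses $p_j>0$, and let $d_j\ge1$. Let $\sigma$ be a random member of $\mathcal H$ whose restrictions to the $E_j$ are independent, and which is nonrandom on the rest of the support of $Q$. Put $Z_j(f)=\mathbb E_x[f(x)\sigma(x)\mid x\in E_j]$. If $\mathbb E_\sigma e^{d_jZ_j(f)/2}\le e^{d_j/8}$ for every $j$ and every fixed classifier $f$, then*

$$R^*(Q,m)\ge\frac1{12}\sum_j\min\Big\{p_j,\sqrt{p_jd_j/m}\Big\}.$$

*Proof.* Let $\gamma_j=\min\{1,\sqrt{d_j/(8mp_j)}\}$. Given $\sigma$, draw labels with mean $\gamma_j\sigma(x)$ on $E_j$, and set $y=\sigma(x)$ elsewhere. The output $f$ of a learner has excess error at least $\frac12\sum_jp_j\gamma_j(1-Z_j(f))$.

Compare this experiment with the one in which the labels on $E_j$ are fair coins. The relative entropy of the first with respect to the second is at most $mp_j\gamma_j^2\le d_j/8$. In the second, $f$ is independent of the restriction of $\sigma$ to $E_j$. The variational formula for relative entropy therefore gives $(d_j/2)\,\mathbb EZ_j(f)\le d_j/8+d_j/8$ in the first. So $\mathbb EZ_j(f)\le1/2$, and the expected excess error is at least $\frac14\sum_jp_j\gamma_j$. The claim follows from $4\sqrt8<12$. □

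## 7 MISSING PROOFS

*Proof.* **(Proposition 1)** Let $\Delta$ be the largest disagreement probability of two members of $\mathcal H$. If $\Delta=0$, every member has excess error $0\le R^*(Q,m)$.

Otherwise, let $\sigma$ be uniform on a pair attaining $\Delta$. Apply Lemma 2 with $d_1=1$ and with $E_1$ the set where the pair disagrees. Its hypothesis holds because $\cosh(1/2)\le e^{1/8}$. Hence $R^*(Q,m)\ge\frac1{12}\min\{\Delta,\sqrt{\Delta/m}\}$.

Now minimize the empirical error on $M\ge m\max\{1,\ln|\mathcal H|\}$ labels. The excess error is always at most $\Delta$. Differences of losses have variance at most $\Delta$, so Bernstein's inequality and a union bound also give expected excess error at most $C(\sqrt{\Delta/m}+1/m)$. The smaller of the two bounds is at most $C\min\{\Delta,\sqrt{\Delta/m}\}$. □

*Proof.* **(Theorem 2)**

*Step 1: the construction.* Set

$$\delta=\varepsilon/11,\quad K=\lceil\delta^{-2}\rceil,\quad J=\lceil1/\delta\rceil,\quad s=\lfloor k/3\rfloor,\quad q=\lfloor n/s\rfloor-1,\quad \mu=\delta/k.$$

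For $k\ge8$ we have $s\ge k/4$ and $q\ge\max\{2,n/k\}$, so $s\ln q\ge k\Lambda/12$. Throughout, $s$ is large in terms of $\varepsilon$ and $r$.

We use $sq$ labelers as *detectors*, arranged in $s$ groups of $q$. A detector *fires* when it votes $+1$. The other labelers, of which there are at least $s$, always vote $+1$.

Let $B_0$ be the law under which the detectors fire independently with probability $\mu$. A *transversal* is a set $T$ containing one detector from each group. For $j\in[J]$, let $B_{T,j}$ be the same product law with the rate on $T$ raised to $p_j=1-e^{-K^j/s}$. Note that $\mu<p_j\le K^J/s$. Let $B_T$ be the average of the $B_{T,j}$ over $j$.

Fix distinct numbers $t_0,\dots,t_r\in[1/4,3/4]$. Let $\nu$ be the law obtained by choosing one of them uniformly and letting all detectors fire independently at that rate.

A *secret* $U=(T_+,T_-)$ is an ordered pair of disjoint transversals. Under $P_U$, the label $y$ is uniform, and given $y$ the detectors have law

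$$(1-\delta)B_{T_y}+\delta\,(1-g_{T_y})\,\nu. \tag{1}$$

The functions $g_T$ are chosen in Step 2, and they satisfy $|g_T|\le1$ and $\mathbb E_\nu g_T=0$. The family is $\mathcal P=\{P_U\}$.

*Step 2: proof of (a).* Let $f$ be a multilinear polynomial of degree at most $r$ in the firing indicators. Its value at a vector of rates is its mean under the corresponding product law. Put

$$\Phi(v,t)=f\big(t\mathbf 1+v\mathbf 1_T/\sqrt s\big).$$

Let $t\in\{t_0,\dots,t_r\}$ and $|v|\le1/4$. The likelihood ratio of these rates with respect to the constant rate $t$ has second moment

$$\Big(1+\frac{v^2}{s\,t(1-t)}\Big)^s\le e^{1/3}.$$

By Cauchy–Schwarz and (F3), $|\Phi(v,t)|\le C_r\|f\|_{L^1(\nu)}$, where $C_r$ denotes a constant depending only on $r$. The polynomial $\Phi$ has degree at most $r$. Interpolation on an $(r+1)\times(r+1)$ grid therefore bounds all its coefficients by $C_r\|f\|_{L^1(\nu)}$. With $v_j=(p_j-\mu)\sqrt s\le K^J/\sqrt s\le1$, we get

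$$|\mathbb E_{B_{T,j}}f-\mathbb E_{B_0}f|=|\Phi(v_j,\mu)-\Phi(0,\mu)|\le C_rK^Js^{-1/2}\|f\|_{L^1(\nu)}\le\delta\|f\|_{L^1(\nu)}.$$

So the functional $f\mapsto\frac{1-\delta}{\delta}(\mathbb E_{B_T}f-\mathbb E_{B_0}f)$ has norm at most $1$ on this subspace of $L^1(\nu)$. By the Hahn–Banach theorem, it equals $\mathbb E_\nu[g_Tf]$ for some $g_T$ with $|g_T|\le1$. Taking $f=1$ gives $\mathbb E_\nu g_T=0$.

Every polynomial of degree at most $r$ now has the same mean under (1) as under $\bar B=(1-\delta)B_0+\delta\nu$. Since $\bar B$ depends on neither $U$ nor $y$, this proves (a).

*Step 3: proof of (b).* Take the $s$ detectors in $T_+$ and $s-1$ constant labelers. Their majority is $+1$ exactly when some detector in $T_+$ fires. Under $B_{T_+}$, none fires with probability at most $e^{-K}\le\delta$. Under $B_{T_-}$, one fires with probability at most $s\mu\le\delta$. The total error is at most $2\delta$.

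*Step 4: proof of (c).* Fix $U$, and let $h$ be any monotone function of at most $k$ votes. The *type* of $h$ records, for each pair $(y,j)$, whether $h=+1$ has probability at least $1/2$ under $B_{T_y,j}$. This probability is nondecreasing in $j$, so there are at most $(J+1)^2$ types.

Fix $y$, and let $\tilde h$ be $h$ with all detectors outside $T_y$ set to $-1$. Under each $B_{T_y,j}$, the two functions differ with probability at most $k\mu=\delta$. Let $\varphi_j$ be the probability that $\tilde h=-1$. The set of firing detectors in $T_y$ at level $j+1$ is distributed as the union of $K$ independent such sets at level $j$. Monotonicity gives

$$\varphi_{j+1}\le\varphi_j^K.$$

Since $(1-\delta)^K\le\delta$, at most one level has $\delta<\varphi_j<1-\delta$. On average over $(y,j)$, the function $h$ therefore differs from the value recorded in its type with probability at most $2\delta+1/(2J)\le3\delta$. Adding the second component of (1), we conclude that *two functions of the same type disagree with probability at most $7\delta$.*

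Take at least $\ln(2|\mathcal M_k|^2/\delta)/(2\delta^2)$ unlabeled examples. With probability at least $1-\delta$, all empirical disagreements within $\mathcal M_k$ are accurate to $\delta$. The votes chosen by Algorithm 1 then have distinct types, and every member of $\mathcal M_k$ is within $9\delta$ of one of them. By (F1), with $m_0=\lceil2\delta^{-2}\ln(2(J+1)^2)\rceil$ labels the expected excess error is at most $\delta+9\delta+\delta=\varepsilon$.

*Step 5: a fixed classifier is good for few secrets.* For a classifier $f$, put

$$\operatorname{adv}(f,U)=\mathbb E_{B_{T_+}}f-\mathbb E_{B_{T_-}}f.$$

We claim that, for a uniform secret and some $c_1=c_1(\varepsilon)>0$,

$$\Pr_U\big(\operatorname{adv}(f,U)>2\delta\big)\le q^{-c_1s}. \tag{2}$$

The secret consists of $s$ independent choices, one per group. Changing one choice changes each of $B_{T_+}$ and $B_{T_-}$ by at most $2K^J/s$ in total variation. It thus changes the advantage by at most $8K^J/s$. The advantage has mean zero by symmetry. McDiarmid's inequality bounds the probability in (2) by

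$$\exp\big(-\delta^2s/(8K^{2J})\big). \tag{3}$$

For large $q$ we need a second bound. Let $L_T=dB_T/dB_0$ and $b=8K^{2J}/\delta$. Then

$$\mathbb E_{B_0}L_TL_{T'}=\frac1{J^2}\sum_{j,j'}\Big(1+\frac{(p_j-\mu)(p_{j'}-\mu)}{\mu(1-\mu)}\Big)^{|T\cap T'|}\le e^{b|T\cap T'|/s}. \tag{4}$$

Define $\theta$ by $e^{b\theta}=1+\delta^2/2$. For a fixed $T$, the fraction of transversals $T'$ with $|T\cap T'|>\theta s$ is at most $2^sq^{-\theta s}$.

Suppose that a fraction $\alpha>0$ of the transversals satisfy $\mathbb E_{B_T}f-\mathbb E_{B_0}f>\delta$, and let $\bar L$ be the average of their likelihood ratios. By Cauchy–Schwarz and (4),

$$\delta^2<\mathbb E_{B_0}\bar L^2-1\le\delta^2/2+e^b2^sq^{-\theta s}/\alpha .$$

Hence $\alpha\le2\delta^{-2}e^b2^sq^{-\theta s}$. Apply this to $f$ with $T_+$ and to $-f$ with $T_-$. If $q\ge16^{1/\theta}$ and $s$ is large, the probability in (2) is at most $q^{-\theta s/2}$. For smaller $q$, (2) follows from (3).

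*Step 6: proof of (d).* Under a reference law $\bar P$, let $y$ be uniform and let the detectors have law $\bar B$, independently of $y$. The function $(u,v)\mapsto u^2/v$ is jointly convex, so (1) and (4) give

$$\mathbb E_{\bar P}(dP_U/d\bar P)^2\le(1-\delta)e^b+4\delta\le e^b+4=:\kappa.$$

Draw $U$ uniformly and run a learner on $M$ examples. If the examples come from $\bar P$, the output $f$ is independent of $U$, so (2) applies. If they come from $P_U$, Cauchy–Schwarz gives

$$\Pr\big(\operatorname{adv}(f,U)>2\delta\big)\le\big(\kappa^Mq^{-c_1s}\big)^{1/2}.$$

For $M\le c_1k\Lambda/(24\ln\kappa)$, this is at most $q^{-c_1s/4}\le\delta$. When $\operatorname{adv}(f,U)\le2\delta$, (1) implies

$$\operatorname{err}(f)=\tfrac12-\tfrac14\big(\mathbb E[f\mid y=1]-\mathbb E[f\mid y=-1]\big)\ge\tfrac12-\delta .$$

The expected error, averaged over $U$, is thus at least $1/2-2\delta$. □

*Proof.* **(Proposition 2)** Use the same construction with $g_T=0$. Steps 3 to 6 are unchanged.

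Disagreement with a constant labeler gives the firing probability of each detector. This probability is strictly larger on $T_+\cup T_-$ than elsewhere. The other disagreements then give the probability that two detectors in $T_+\cup T_-$ fire together. It is larger, by $\frac{1-\delta}{2J}\sum_j(p_j-\mu)^2>0$, when they belong to the same transversal. So the disagreements determine the unordered pair $\{T_+,T_-\}$, which determines the vote distribution. □

*Proof.* **(Proposition 3)** Start with $S_0=\emptyset$, for which $\psi_{S_0}(\lambda)=0$. Add labelers one at a time, as long as some addition increases $\psi_{S_0}(\lambda)$ by more than $\Psi/k$. After $k$ additions the value would exceed $\Psi$. So the process stops with $|S_0|<k$ and

$$\psi_{S_0\cup\{i\}}(\lambda)\le\psi_{S_0}(\lambda)+\Psi/k\qquad\text{for all }i. \tag{5}$$

Let $F_\lambda(E)=\lambda\operatorname{rk}_{S_0}(E)+Q(E^c)$, which is submodular in $E$. Let $E_0$ minimize $F_{2\lambda}$. Then $Q(E_0^c)\le\min F_{2\lambda}\le2\min F_\lambda\le2\Psi$.

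Fix $i$, and let $E_i$ attain $\psi_{S_0\cup\{i\}}(\lambda)$. If column $i$ increased the rank on $E_i$, the left side of (5) would be at least $\psi_{S_0}(\lambda)+\lambda$. This is impossible because $\Psi/k<\lambda$. Hence $x_i$ equals a linear function $a_i(x_{S_0})$ on $E_i$, and $F_\lambda(E_i)\le\min F_\lambda+\Psi/k$. By submodularity,

$$F_\lambda(E_0\cap E_i)\le F_\lambda(E_0)+F_\lambda(E_i)-F_\lambda(E_0\cup E_i)\le F_\lambda(E_0)+\Psi/k.$$

Write $u=Q(E_0\setminus E_i)$ and $d=\operatorname{rk}_{S_0}(E_0)-\operatorname{rk}_{S_0}(E_0\cap E_i)$. The last display says that $u-\lambda d\le\Psi/k$. The optimality of $E_0$ for $F_{2\lambda}$ says that $u\ge2\lambda d$. Together they give $Q(N_i)\le u\le2\Psi/k$.

If $S_0$ is empty, add any one labeler to it at the end. □

*Proof.* **(Theorem 3)**

*Step 1: the lower bound.* Fix $S$ with $1\le|S|\le k$. Condition on layer $j$, and map $x_S$ to the quotient $V_j/V_{j-1}$. The image is nonzero. By the choice of $V_j$, every subspace of the quotient of dimension $0<d'<d_j$ has conditional mass less than $d'/d_j$. So (F4) gives unit vectors $z(x)\in\mathbb R^{d_j}$ whose conditional second moment is $I/d_j$.

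Draw independent standard Gaussian vectors $\xi_j$, and set $\sigma(x)=\operatorname{sgn}(\xi_j\cdot z(x))$ on layer $j$. Almost surely, $\sigma$ agrees on the support of $Q$ with a member of $\mathcal W_k$. To see this, choose linear functions $w_j$ on $\mathbb R^S$ that vanish on $V_{j-1}$, and that are nonzero with the sign of $\sigma$ on the support points of layer $j$. Then $\sum_j\tau^jw_j$ has the sign of $\sigma$ for large $\tau$.

Apply (F5) with weights $c_x=d_jQ(x)/p_j$ and functions $F_x(t)=\exp(f(x)\operatorname{sgn}(t)/2)$. This gives

$$\mathbb Ee^{d_jZ_j(f)/2}\le\cosh(1/2)^{d_j}\le e^{d_j/8}.$$

Lemma 2 now gives $R^*(Q,m)\ge\rho_S(m)/12$.

*Step 2: two bounds for one committee.* The function $\rho$ is defined for real arguments and is nonincreasing. For the upper bound we may therefore take $m=M/\Lambda\ge1$. Write $\rho=\rho(m)$. Taking $|S|=1$ shows that $\rho\ge1/\sqrt m$.

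The densities $p_j/d_j$ are nonincreasing, because $V_{j+1}$ was a candidate when $V_j$ was chosen. In the definition of $\psi_S$, take $E$ to be the union of the layers of density at least $\lambda$. This gives $\psi_S(\lambda)\le\sum_j\min\{p_j,\lambda d_j\}$. Each term is at most both $p_j$ and $\sqrt{\lambda p_jd_j}$, so

$$\Psi(\lambda)\le\sqrt{\lambda m}\,\rho\qquad\text{for all }\lambda\ge1/m. \tag{6}$$

Next, let $\mathcal W(S)$ be the class of signed votes supported on $S$, where $1\le|S|\le k$. We show that

$$\mathbb E\sup_{h\in\mathcal W(S)}|(P-\hat P)\ell_h|\le C\rho. \tag{7}$$

List the densities as $\pi_1\ge\pi_2\ge\cdots$, repeating $p_j/d_j$ exactly $d_j$ times. Put $\phi(\pi)=\min\{\pi,\sqrt{\pi/m}\}$, so that $\rho_S(m)=\sum_i\phi(\pi_i)$.

For $b\ge0$, merge the layers with $2^b\le\dim V_j<2^{b+1}$ into a block. The first layer of a nonempty block has density $\pi_{2^b}$. So the block has mass at most $2^{b+1}\pi_{2^b}$, and $\mathcal W(S)$ has VC dimension at most $2^{b+1}$ on it. By Lemma 1, the block contributes at most $C2^b\phi(\pi_{2^b})$ to (7). Since $\phi(\pi_i)$ is nonincreasing, $\sum_b2^b\phi(\pi_{2^b})\le2\sum_i\phi(\pi_i)$. This proves (7).

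*Step 3: the penalty costs little.* Write $h_w=\operatorname{sgn}(w\cdot x)$. The penalty of Algorithm 2 is $2\|w\|_0/m$. Let $w^*$ be optimal in $\mathcal W_k$, with support $S$, and let $E$ attain $\psi_S(1/m)$. Expressing the columns of $S$ in a column basis on $E$ gives a vector $w^\circ$ with $\|w^\circ\|_0\le\operatorname{rk}_S(E)$ and $h_{w^\circ}=h_{w^*}$ on $E$. By (6),

$$\operatorname{err}(h_{w^\circ})+2\|w^\circ\|_0/m\le\operatorname{err}(h_{w^*})+2\rho .$$

Comparing the output with $w^\circ$, its expected excess error is at most

$$2\rho+\mathbb E\sup_{\|w\|_0\le k}\big[(P-\hat P)\ell_{h_w}-2\|w\|_0/m\big].$$

*Step 4: reduction to the core.* Let $\lambda$ be the least number $\lambda\ge1/m$ with $\Psi(\lambda)\le k\lambda/2$. It exists because $\Psi$ is continuous and at most $1$. Apply Proposition 3 with this $\lambda$, and write $\Psi=\Psi(\lambda)$.

For each $w$, let $h'_w=\operatorname{sgn}\sum_iw_ia_i(x_{S_0})$, which belongs to $\mathcal W(S_0)$. If $w$ is supported on $S$, then $h_w=h'_w$ outside

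$$B_S=E_0^c\cup N_S,\qquad N_S=\bigcup_{i\in S}N_i.$$

For $|S|\le k$ we have $Q(N_S)\le2\Psi|S|/k$ and $Q(B_S)\le4\Psi$. By (7) for $S_0$, it remains to show that $\mathbb EY\le C\rho$, where

$$Y=\sup_{\|w\|_0\le k}\big[(P-\hat P)(\ell_{h_w}-\ell_{h'_w})-2\|w\|_0/m\big].$$

*Step 5: the case $\lambda=1/m$.* Here $\Psi\le\rho$ by (6), and

$$Y\le4\Psi+\hat Q(E_0^c)+\max_{|S|\le k}\big[\hat Q(N_S)-2|S|/m\big].$$

For $|S|=s\ge1$, the count $M\hat Q(N_S)$ is binomial with mean at most $2M\Psi s/k$. Let $v=2e^2M\Psi+2\Lambda s+t$ with $t\ge0$. The Chernoff bound gives

$$\Pr\big(M\hat Q(N_S)\ge v\big)\le\Big(\frac{2eM\Psi s}{kv}\Big)^v\le\Big(\frac s{ek}\Big)^v\le\Big(\frac sk\Big)^se^{-2\Lambda s-t}.$$

There are at most $(en/s)^s$ sets of size $s$. The total probability is thus at most $\sum_{s\ge1}e^{-\Lambda s-t}\le e^{-t}$. Since $\Lambda/M=1/m$, the maximum has expectation at most $2e^2\Psi+1/M$. Also $\mathbb E\hat Q(E_0^c)\le2\Psi$. Hence $\mathbb EY\le C\rho$.

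*Step 6: the case $\lambda>1/m$.* By continuity, $\Psi=k\lambda/2$. So $Q(B_S)\le2k\lambda$, and (6) gives $k\sqrt{\lambda/m}\le2\rho$.

For $w$ supported on a set $S$ of size $k$,

$$\ell_{h_w}-\ell_{h'_w}=\mathbf 1_{B_S}\ell_{h_w}-\mathbf 1_{B_S}\ell_{h'_w}.$$

Both $\mathcal W(S)$ and $\mathcal W(S_0)$ have VC dimension at most $k$. Apply the tail bound of Lemma 1 to each, take a union bound over the at most $e^{k\Lambda}$ sets $S$, and integrate. We obtain

$$\mathbb EY\le C\Big(\sqrt{\frac{k\lambda\cdot k\Lambda}{M}}+\frac{k\Lambda}M\Big)=C\Big(k\sqrt{\frac\lambda m}+\frac km\Big).$$

Since $\lambda>1/m$, the second term is at most the first. Hence $\mathbb EY\le C\rho$. □

*Proof.* **(Proposition 4)** Let $\delta=1/(21C)$, where $C$ is the slack. Let $s\ge k/2$ be the largest odd number not exceeding $k$, and let $q=\lfloor n/s\rfloor$. If $q<(9/\delta)^2$, then $\Lambda$ is bounded in terms of $C$, and the claim follows from $G_C\ge1$. Assume that $q\ge(9/\delta)^2$.

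Form $s$ groups of $q$ labelers, and make the other labelers constant. Each group has one secret member. To draw an example, choose a group $j$ and a label $y$ independently and uniformly. The secret member of group $j$ votes $y$. Its other members vote $+1$ independently with probability $\delta$. Of the other $s-1$ groups, a fixed half, depending only on $j$, votes $+1$ and the rest votes $-1$. The majority of the $s$ secret members always equals $y$.

Let $h$ be a function of at most $k$ votes. The probability that it reads a $+1$ from a non-secret member of the chosen group is at most $k\delta/s\le2\delta$. Outside this event, $h$ is a function of $j$ and of the vote of that group's secret member. There are $4^s$ such functions, so $\mathcal H$ has a $4\delta$-cover of size at most $4^s$. By (F1), $R^*(Q,m_1)\le5\delta<1/(4C)$ for $m_1=\lceil5s/\delta^2\rceil$.

Now choose the secrets uniformly, and give a learner $M\le s\ln q/(8\ln(1/\delta))$ labels. Condition on the chosen groups of the training examples and of a test example. With probability at least $3/4$, the number $t$ of training examples that share the test example's group is at most $4M/s$. In that case $\delta^{-(t+1)}\le q/9$. The other examples are independent of these $t+1$ examples.

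Consider their label vector $\mathbf y$ and the $(t+1)\times q$ matrix of the votes of their group. Compare its law with a reference law in which all votes equal $+1$ with probability $\delta$, independently of each other and of $\mathbf y$. Let $\omega\ge\delta^{t+1}$ be the reference probability that a column equals $\mathbf y$. The likelihood ratio is the number of columns equal to $\mathbf y$, divided by $q\omega$. Its variance is at most $\delta^{-(t+1)}/q\le1/9$, so the total variation distance is at most $1/6$.

Under the reference law, every prediction of the test label errs with probability $1/2$. The learner's expected error is therefore at least $\frac34(\frac12-\frac16)=\frac14$. For some choice of secrets, its excess error thus exceeds $C\,R^*(Q,m_1)$. Every admissible $L$ must then satisfy

$$2Lm_1\ge\lceil Lm_1\rceil>\frac{s\ln q}{8\ln(1/\delta)},$$

which gives $L\ge c\Lambda$. □

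*Proof.* **(Theorem 1)** The upper bounds follow from Proposition 1 and Theorem 3. The lower bound for $\mathcal W_k$ is Proposition 4.

Let $\mathcal H\supseteq\mathcal M_k$ consist of monotone functions of at most $k$ votes. For slack $C$, take $\varepsilon=1/(2C+5)$ and $r=1$ in Theorem 2. If $k<k_0$, Proposition 4 already gives $G_C(\mathcal H)\ge(c/k_0)\,k\Lambda$.

Otherwise, use the family of Theorem 2. A learner that knows $Q$ can keep one member of $\mathcal H$ of each type from Step 4 of that proof. By (F1), $R^*(Q,m_0)\le8\delta\le\varepsilon$, where $m_0$ depends only on $C$. By (b) and (d), every learner with at most $c\,k\Lambda$ labels has excess error at least $1/2-2\varepsilon>C\varepsilon$ on some member of the family. So every admissible $L$ satisfies $2Lm_0\ge\lceil Lm_0\rceil>c\,k\Lambda$. □
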